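# A Brenier Theorem for Signature Kernel Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel Functional Flow Matching (kFFM) pairs Gaussian sample paths with time series by optimal transport (OT) under a signature kernel cost. In Euclidean space such pairings are justified by Brenier's theorem: the optimal plan is unique and deterministic. The known infinite-dimensional versions of that theorem do not cover signatures, whose laws are singular in feature space. We prove it for the signature kernel with a Gaussian static kernel. From a Brownian, fractional Brownian or Matérn prior of regularity at least $1/2$, to any law of rough paths with square-integrable signature, there is exactly one optimal plan, and it is induced by a map. This holds in every dimension, at every bandwidth, and for every truncation level $4\le N\le\infty$. The main step is a global twist theorem: the gradient of the kernel at one irregular path determines its second argument. For the linear static kernel the conclusion holds for polygonal data with a corner, and it fails for straight lines. As a consequence, the minibatch Sinkhorn coupling converges to the optimal map, and one Euler step of the population kFFM field is asymptotically exact.

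## 1 Introduction

Xu, Markovich, Barancikova and Sun [1] introduced kFFM, which replaces the independent endpoint pairing of Functional Flow Matching [2] by kernel OT. Their strongest results on time series use the signature kernel. Their theorems control the *value* of the transport problem and leave the structure of the optimal *plan* open. That structure is what makes OT useful in finite-dimensional flow matching [3–5]. By Brenier's theorem [6], each noise sample has one partner in the large-batch limit, so the regression target ceases to be random given the noise. The comparison with quadratic OT in [1] cannot transfer this property, because it contains a kernel mismatch that does not vanish.

There are two reasons to expect the property to fail for signatures. First, Brenier's theorem in a Hilbert space requires a source that gives no mass to hypersurfaces [7–9], whereas every signature lies on the hypersurfaces $\langle S,f\otimes f\rangle=\frac12\langle S,f\rangle^2$. Second, on path space one needs the twist condition, namely injectivity of $y\mapsto D_xk(x,y)$, and both ingredients of the kernel violate it. For the Gaussian kernel, $y\mapsto(y-x)e^{-|y-x|^2/2}$ is generically two-to-one. For the linear signature kernel we give a counterexample below. We show that their composition is nevertheless twisted on the whole of path space. Our contributions are:

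1. We prove existence and uniqueness of the optimal map for the Gaussian signature kernel (Theorem 1). The data law needs no density, compact support or relation to the Cameron–Martin space of the prior.
2. We prove the underlying twist theorem, a deterministic statement that holds for data paths of arbitrary roughness (Theorem 2).
3. For the linear signature kernel, we show that straight lines are an obstruction and that the theorem holds for all other polygonal data (Theorem 3).
4. We identify the limit of the kFFM training coupling and deduce asymptotic exactness of one-step sampling (Theorem 4).

## 2 Background

Paths belong to $\Omega=C([0,T],\mathbb R^d)$, $d\ge1$, and $\bar x_t=(t,x_t)$ denotes time augmentation. A point of $\mathbb R^{1+d}$ is written $z=(z^0,z^{\rm s})$. A *test path* is an element of $C_c^\infty((0,T),\mathbb R^d)$. Appendix A states the standard results we use.

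### 2.1 Flow Matching in Function Space

Given a coupling $(X,Y)$ of a prior $\mu$ and a data law $\nu$, kFFM regresses the velocity of the interpolation
$$rY+(1-(1-\sigma_{\min})r)X,\qquad r\in[0,1],$$
on its position. At $r=0$ the regression function is $\mathbb E[Y\mid X]-(1-\sigma_{\min})X$. A single Euler step therefore returns $\mathbb E[Y\mid X]+\sigma_{\min}X$. This equals the intended endpoint $Y+\sigma_{\min}X$ exactly when $Y$ is a function of $X$.

### 2.2 Kernel-based Optimal Transport

For a kernel $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$, kernel OT [1, 10] is the problem
$$\min_{\pi\in\Pi(\mu,\nu)}\int\|\Phi(x)-\Phi(y)\|^2\,d\pi(x,y).\tag{1}$$
We always assume
$$\int k(x,x)\,d\mu(x)+\int k(y,y)\,d\nu(y)<\infty,\tag{2}$$
so that (1) is equivalent to maximizing $\int k\,d\pi$.

### 2.3 Path Signature and Signature Kernel

A *lifted path* is a path together with a geometric $p$-rough path above it, for some $p<\infty$. Paths of finite $p$-variation with $p<2$ always carry their canonical Young lift. A *lifted law* is a law on $\Omega$ with an almost everywhere defined Borel choice of lift. Examples are all laws on the path spaces of [1] and all laws of continuous semimartingales, with the Stratonovich lift.

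For a Hilbert space $E$, let $\mathbb F(E)$ and $\mathcal A(E)\subset\mathbb F(E)$ be the $\ell^2$-sum and the $\ell^1$-sum of the Hilbert tensor powers $E^{\otimes n}$, $n\ge0$. The first is a Hilbert space and the second a Banach algebra. Let $\Pi_N$ be the projection onto levels at most $N$, with $\Pi_\infty=\mathrm{id}$.

**Definition 1** (Signature kernel [11, 12]). Let $\phi:\mathbb R^{1+d}\to\mathcal H$ be the feature map of a *static kernel* $\kappa$. The signature $S(x)=S_{0,T}(x)\in\mathcal A(\mathcal H)$ of a lifted path is defined by
$$d_tS_{s,t}=S_{s,t}\,d\phi(\bar x_t),\qquad S_{s,s}=1.$$
The signature kernel of level $N$ is $k(x,y)=\langle\Phi(x),\Phi(y)\rangle$, where $\Phi=\Pi_NS$. It is *Gaussian* if $\kappa(z,z')=e^{-|z-z'|^2/2\sigma^2}$, and *linear* if $\phi(z)=z$.

The background section of [1] presents the linear version, and its experiments use a static kernel with a bandwidth.

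## 3 Optimal Maps for the Signature Kernel

### 3.1 Admissible Priors

**Definition 2** (Admissible prior). A *Gaussian prior* $\gamma$ is the law of a centered process with i.i.d. components, each a Matérn process of order $\theta\ge1/2$ or a fractional Brownian motion of Hurst index $\theta\in[1/2,1)$. For $\theta=1/2$ (Ornstein–Uhlenbeck and Brownian motion) we use the Stratonovich lift. A law $\mu$ is *admissible* if $\mu\ll\gamma$ for some Gaussian prior.

Every Gaussian prior satisfies its half of (2). For $\theta>1/2$ this follows from Fernique's theorem and the bound $\|S(x)\|\le\exp(C+C\|x\|_{p\text{-var}}^p)$ with $p<2$. For $\theta=1/2$ it follows from Itô's formula.

The pathwise property we need is a version of true roughness [13] that also covers paths with finitely many derivatives.

**Definition 3** (Irregular path). Suppose that one of the following holds:

- $x$ is a geometric $\alpha$-Hölder rough path with $\alpha>1/3$; set $m=0$ and $\beta=\min(2\alpha,1)$.
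- $x\in C^m$ for some $m\ge1$; set $\beta=1$.

Then $x$ is *irregular* if, for a dense set of times $s$,
$$\limsup_{t\to s}\frac{|v\cdot(x^{(m)}_t-x^{(m)}_s)|}{|t-s|^\beta}=\infty\qquad\text{for all }v\in\mathbb R^d\setminus\{0\}.\tag{3}$$

Almost every path of an admissible prior is irregular (Lemma 1).

### 3.2 Theoretical Results for Path Space

All proofs are in Appendix B.

**Theorem 1** (Existence and uniqueness of the optimal map). *Let $k$ be the Gaussian signature kernel with any bandwidth $\sigma>0$ and any level $4\le N\le\infty$. Let $\mu$ be admissible, let $\nu$ be any lifted law, and assume (2). Then (1) has exactly one minimizer, and it equals $(\mathrm{id},M)_\#\mu$ for a Borel map $M:\Omega\to\Omega$. If $\nu$ is also admissible, then $M$ is invertible almost everywhere.*

For example, the kernel selects a canonical isomorphism between Brownian motion and fractional Brownian motion with $\theta>1/2$, although their laws are mutually singular.

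Theorem 1 rests on the next result. We write $\partial_\eta$ for the derivative in $x$ along a test path $\eta$.

**Theorem 2** (Global twist). *Let $k$ be as in Theorem 1, let $x$ be irregular, and let $y,y'$ be lifted paths. If $\partial_\eta k(x,y)=\partial_\eta k(x,y')$ for every test path $\eta$, then $y_t=y'_t$ for all $t$.*

Taking $y'=x$ shows that the loss $x\mapsto\|\Phi(x)-\Phi(y)\|^2$ has no irregular critical point other than $y$.

**Why the theorem holds.** Injectivity of the signature is not enough. The hypothesis says only that $\Phi(y)-\Phi(y')$ is orthogonal to the tangent vectors at $S(x)$, and these involve Lie brackets rather than arbitrary tensors. The proof has three parts.

1. Irregularity makes the tangent vectors span the full holonomy algebra of the connection $d\phi$.
2. We move the base point of this algebra to infinity. There, Gaussian decay removes the effect of parallel transport, and we can form curvature elements that are localized in time.
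3. A time-augmented path meets two such elements in only one order, so their bracket acts as a product. As the localization shrinks, this product reads off $(y_0+y_\tau)/2$ at a chosen time $\tau$.

The static kernel cannot be dropped from Theorem 1.

**Theorem 3** (Linear static kernel). *Let $k$ be the linear signature kernel with $N=\infty$.*

*(a) If $\mu$ is admissible, $\nu$ is concentrated on polygonal paths that start at $0$ and have at least one corner, and (2) holds, then (1) has exactly one minimizer, and it is induced by a map.*

*(b) For every Gaussian prior $\gamma$ there is a law $\nu$ on a bounded family of straight lines from $0$ for which (1) has two distinct minimizers, one of which is not induced by a map.*

In (a), the number, times and sizes of the corners are arbitrary and may vary from path to path.

### 3.3 The Limit of the Training Coupling

Let $b_n\to\infty$ and $\varepsilon_n\downarrow0$. Let $\Phi_n$ be Borel feature maps converging to $\Phi$ in $L^2(\mu)$ and $L^2(\nu)$, such as truncations of increasing level or any $L^2$-consistent grid discretization. Draw $b_n$ independent samples from each marginal. Solve the entropic OT problem between the two batches with cost $\|\Phi_n(x)-\Phi_n(y)\|^2$ and regularization $\varepsilon_n$, and sample a pair $(X_n,Y_n)$ from the resulting plan.

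**Theorem 4** (Convergence and one-step sampling). *In the setting of Theorem 1 or Theorem 3(a), with optimal map $M$, we have $\|Y_n-M(X_n)\|_\infty\to0$ in probability. If $\int\|y\|_{L^2}^2\,d\nu<\infty$, then also*
$$\mathbb E\,\big\|\mathbb E[Y_n\mid X_n]-M(X_n)\big\|_{L^2}^2\longrightarrow0.$$

No relation between batch size, regularization and discretization is required. By Section 2.1, the output of one Euler step converges in $W_2$ to the law of $M(X)+\sigma_{\min}X$, where $M(X)\sim\nu$. Under the independent coupling, the same step returns the data mean plus $\sigma_{\min}X$.

## 4 Related Work

The passage from twist to optimal maps is classical [14, 15]. In infinite dimensions, the closest results concern quadratic costs. In a Hilbert space, maps exist for sources that vanish on Gaussian null sets [7, Theorem 6.2.10] or on Lipschitz hypersurfaces [8]. Choi et al. [9] treat singular sources by smoothing and obtain subsequential convergence of plans. Feyel and Üstünel [16] solve the Monge problem for the Cameron–Martin cost, which requires a coupling with displacements in the Cameron–Martin space. Cont and Lim [17] characterize bicausal Monge maps between laws of stochastic differential equations. Signature costs appear in [1], in model risk [18] and in coreset selection [19]. To our knowledge, no earlier work proves twist or a Brenier theorem for such costs.

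Several ingredients are inherited. Lemma 2 combines the rough Doob–Meyer argument [13, 20] with the holonomy theory of Ambrose–Singer and Nijenhuis [21, Chapter II]. Recovering a path by testing its signature against localized forms goes back to Le Jan and Qian [22], who have the full signature at their disposal. Given Theorem 1, Theorem 4 is a standard stability argument. It uses block approximation [23, 1], and its Euclidean counterparts are in [4, 5].

## 5 Conclusion and Limitations

Gaussian signature kernel OT selects a unique deterministic generator for every lifted data law of finite cost, and the kFFM training coupling converges to it.

**Limitations.** The results are qualitative and give no rates or regularity for $M$. Theorem 4 concerns the population regression function at flow time zero. It does not assert that trajectories never cross later, and it does not include network error. The Gaussian kernel must act on time as well as space, as in Definition 1. Priors with $C^\infty$ paths and the levels $N=2,3$ are not treated. For the linear kernel, we leave open whether straight lines are the only obstruction beyond polygonal data.

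## A Additional Technical Background

**(R) Rough paths** [24, Chapters 3–5; 25, Chapters 9, 10, 13]. A geometric $p$-rough path $w$ in $\mathbb R^n$ is a limit of smooth paths in the $p$-variation rough path metric. Let $E$ be a Hilbert space and let $\psi:\mathbb R^n\to E$ be of class $C^{\lfloor p\rfloor+3}$ near the trace of $w$. Then $dZ=Z\,d\psi(w)$ has a unique solution in $\mathcal A(E)$ for each initial value, and the solution started at $1$ is invertible. The solution, and rough integrals against $w$ of sufficiently smooth functions of $(Z,w)$, depend continuously on $w$, the initial value and the coefficients. Time augmentation and translation by Lipschitz paths are also continuous. Identities between these objects may therefore be checked on smooth paths.

For $\theta=1/2$ we define the lift of the prior as the limit of dyadic polygonal interpolations in the $2/5$-Hölder rough path metric. This limit exists on a Borel set of full measure. That set is invariant under adding test paths, and the lift commutes with these translations. The same holds for the Young lift when $\theta>1/2$.

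**(C) Quadratic transport** [7, Section 6.1; 26]. Two laws with finite second moments on a separable Hilbert space admit an optimal plan for the quadratic cost. Every optimal plan is concentrated on the graph of $\partial\psi$ for some proper, lower semicontinuous, convex $\psi$.

**(L) Legendre polynomials** [27, Chapter IV and Theorem 8.21.2]. We have $|P_n|\le1$ on $[-1,1]$ and
$$P_n(2\xi-1)=\sum_l\binom nl^2\xi^l(\xi-1)^{n-l},\qquad(2n+1)P_n=P'_{n+1}-P'_{n-1}.$$
For fixed $\vartheta\in(0,\pi)$,
$$P_n(\cos\vartheta)=\sqrt{\tfrac{2}{\pi n\sin\vartheta}}\cos\big((n+\tfrac12)\vartheta-\tfrac\pi4\big)+O(n^{-3/2}).$$

## B Technical Proofs

### B.1 Properties of the Prior

**Lemma 1.** *A Gaussian prior is quasi-invariant under translation by test paths, and almost all of its paths are irregular.*

**Proof.** Each component has a spectral density $f(\xi)$ proportional to $(\ell^{-2}+\xi^2)^{-\theta-1/2}$ or to $|\xi|^{-2\theta-1}$. A test path satisfies $\int|\hat\eta|^2/f<\infty$ and $\eta_0=0$, so it lies in the Cameron–Martin space. This gives quasi-invariance.

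Put $m=\lceil\theta\rceil-1$. If $m\ge1$, the paths are $C^m$. If $1/2<\theta\le1$, take $\alpha\in(1/2,\theta)$. If $\theta=1/2$, take $\alpha=2/5$.

Fix a rational $s\in(0,T)$, and let $V(x)$ be the subspace of vectors $v$ for which the limsup in (3) is finite. The process is a sum of independent contributions from the frequency bands $n\le|\xi|<n+1$. Each contribution is smooth, so deleting finitely many does not change $V(x)$. By Kolmogorov's zero–one law, $V(x)$ is almost surely a fixed subspace.

For fixed $v\ne0$, the variance of $v\cdot(x_t^{(m)}-x_s^{(m)})/|t-s|^\beta$ tends to infinity as $t\to s$. This is immediate for $\theta=1/2$. Otherwise it follows from Fatou's lemma and $\int\xi^{2m+2}f(\xi)\,d\xi=\infty$. A Gaussian sequence with unbounded variances is almost surely unbounded, so $v\notin V(x)$ almost surely. The fixed subspace is therefore $\{0\}$. ∎

### B.2 The First Variation and the Holonomy Algebra

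In this subsection $\phi$ is either feature map. Repeated indices are summed over $0,\dots,d$, and $\eta^0=0$. For fields $X:\mathbb R^{1+d}\to\mathcal A(\mathcal H)$ define
$$\nabla_iX=\partial_iX+[\partial_i\phi,X],\qquad F_{ij}=[\partial_i\phi,\partial_j\phi].$$
Let $\mathcal X$ be the linear span of all fields $\nabla_{i_1}\cdots\nabla_{i_n}F_{ij}$, $n\ge0$. Let $\mathfrak h_z$ be the closure of $\{X(z):X\in\mathcal X\}$ in $\mathcal A(\mathcal H)$. For a polygonal curve $\Gamma$ in $\mathbb R^{1+d}$, not necessarily monotone in time, $S(\Gamma)$ denotes the signature of $\phi\circ\Gamma$.

**Lemma 2.** *Let $x$ be irregular and let $o=\bar x_0$.*

*(a) The space $\mathfrak h_o$ is a Lie algebra. It contains $S(\Gamma)F_{ij}(z)S(\Gamma)^{-1}$ for every $z$ and every polygonal $\Gamma$ from $o$ to $z$.*

*(b) If $\xi\in\mathbb F(\mathcal H)$ satisfies $\langle\xi,\partial_\eta S(x)\rangle=0$ for all test paths $\eta$, then $\langle\xi,XS(x)\rangle=0$ for all $X\in\mathfrak h_o$.*

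**Proof.** Along any path $w$ in $\mathbb R^{1+d}$, with running signature $S_t$, the chain rule gives
$$d\big(S_tX(w_t)S_t^{-1}\big)=S_t\,\nabla_iX(w_t)\,S_t^{-1}\,dw^i_t.\tag{4}$$

**Step 1: Part (a).** Consider the subspace of those $X\in\mathcal X$ with $[X,\mathcal X]\subset\mathcal X$. It contains $F_{ij}$, because $[F_{ij},Y]=(\nabla_i\nabla_j-\nabla_j\nabla_i)Y$. It is stable under $\nabla_i$, because $[\nabla_iX,Y]=\nabla_i[X,Y]-[X,\nabla_iY]$. It therefore equals $\mathcal X$, and $\mathfrak h_o$ is a Lie algebra.

On a segment starting at $z$, the function $S_tX(w_t)S_t^{-1}$ is real analytic. By (4), all its derivatives at the starting time lie in $\mathfrak h_z$, so it stays in $\mathfrak h_z$. Thus $S(\Gamma)\mathfrak h_{z'}S(\Gamma)^{-1}\subset\mathfrak h_z$ for a segment $\Gamma$ from $z$ to $z'$. Concatenating segments proves (a).

**Step 2: The first variation.** For smooth $x$, variation of constants and integration by parts give
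$$\partial_\eta S(x)=\int_0^TS_{0,t}\,d\big(\partial_i\phi(\bar x_t)\eta^i_t\big)\,S_{t,T}
=\Big(\int_0^T\eta^i_t\,S_tF_{ij}(\bar x_t)S_t^{-1}\,d\bar x^j_t\Big)S(x).\tag{5}$$
Integrate this identity along $x+r\eta$ and use (R). It follows that $r\mapsto S(x+r\eta)$ is $C^1$ for every lifted path, and that (5) holds. A further integration by parts shows that $\partial_\eta S(x)$ is continuous in $\eta$ for the $C^1$ norm.

**Step 3: Separating the integrands.** For $X\in\mathcal X$ put $f_X(t)=\langle\xi,S_tX(\bar x_t)S_t^{-1}S(x)\rangle$. We claim that if $f_0,\dots,f_d$ are functions of this form and $\int_0^tf_j\,d\bar x^j=0$ for all $t$, then every $f_j$ vanishes. Write $\mathbf f=(f_1,\dots,f_d)$.

If $m=0$, the local expansion of the integral gives $\mathbf f(s)\cdot(x_t-x_s)=O(|t-s|^\beta)$.

If $m\ge1$, then $f_j\in C^m$ and $f_0+\mathbf f\cdot\dot x=0$. Differentiating $m-1$ times shows that $\mathbf f\cdot x^{(m)}$ is $C^1$. Since $\mathbf f$ is also $C^1$, we get $\mathbf f(s)\cdot(x_t^{(m)}-x_s^{(m)})=O(|t-s|)$.

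In both cases (3) forces $\mathbf f=0$ on a dense set, hence everywhere. Then $f_0=0$ as well.

**Step 4: Part (b).** By (5) and the hypothesis, the continuous function $t\mapsto\int_0^tf_{F_{ij}}\,d\bar x^j$ has zero distributional derivative for each $i\ge1$, so it vanishes. Step 3 and antisymmetry give $f_{F_{ij}}=0$ for all $i,j$. By (4) and Step 3, $f_X=0$ implies $f_{\nabla_iX}=0$. Hence $f_X=0$ for all $X\in\mathcal X$, and evaluation at $t=0$ proves (b). ∎

### B.3 Proof of the Global Twist (Theorem 2)

After rescaling time and space, we may take $\sigma=1$. We identify $\phi(z)$ with the function $\kappa(z,\cdot)$.

**Step 1: A weaker norm.** Let $K$ be a closed box containing the traces of $\bar y$ and $\bar y'$ in its interior. Let $\mathcal W$ be the Sobolev space $H^n(K)$, with $n$ large enough that the evaluation map $\mathrm{ev}:K\to\mathcal W^*$ has the smoothness required in (R). Restriction $\iota:\mathcal H\to\mathcal W$ is bounded, and we scale the norm of $\mathcal W$ so that it is a contraction. It then extends to a continuous homomorphism $\mathcal A(\mathcal H)\to\mathcal A(\mathcal W)$. We regard $C^{2n}(K\times K)$ as a subspace of $\mathcal W^{\otimes2}$.

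Let $\Lambda_{s,t}$ be the signature of $\mathrm{ev}\circ\bar y$ over $[s,t]$, viewed as a bounded functional on $\mathcal A(\mathcal W)$, and put $\Lambda=\Lambda_{0,T}$. Define $\Lambda'$ from $y'$ in the same way. Since $\iota^*\mathrm{ev}=\phi$, we have $\langle S(y),X\rangle=\Lambda(\iota X)$.

Let $\mathfrak h$ be the closure of $\iota\mathfrak h_o$ in $\mathcal A(\mathcal W)$, which is again a Lie algebra. Lemma 2(b) with $\xi=\Phi(y)-\Phi(y')$ gives
$$(\Lambda-\Lambda')\big(\Pi_N(X\,\iota S(x))\big)=0\qquad\text{for all }X\in\mathfrak h.\tag{6}$$

**Step 2: Moving the base point to infinity.** Put $G(w)=e^{-|w|^2/4}$. For a smooth function $U$ and $1\le j\le d$, define $\omega_j[U]\in\mathcal W^{\otimes2}$ by
$$\omega_j[U](q,q')=G(q'-q)\Big(\partial_0U\big(\tfrac{q+q'}2\big)(q'-q)^j-\partial_jU\big(\tfrac{q+q'}2\big)(q'-q)^0\Big).$$
We have $\partial_i\phi(z)(q)=(q-z)^i\kappa(z,q)$ and $\kappa(z,q)\kappa(z,q')=G(q'-q)e^{-|(q+q')/2-z|^2}$. Therefore
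$$\iota F_{0j}(z)=\omega_j[U_z],\qquad U_z(q)=-\tfrac12e^{-|q-z|^2}.$$

Since $K$ is compact, $\|\iota\partial_i\phi(z)\|\le Ce^{-|z|^2/4}$. The ray from $o$ in the direction $-e_0$ thus has finite length under $\iota\phi$. Its signature is an invertible element $h\in\mathcal A(\mathcal W)$ with scalar part $1$. We claim that
$$h\,\omega_j[U]\,h^{-1}\in\mathfrak h\qquad\text{for every smooth }U.\tag{7}$$

Let $\chi$ be a bounded functional vanishing on $\mathfrak h$. Set
$$Y_z=\omega_j[e^{|z|^2}U_z],\qquad E(z)=\chi(hY_zh^{-1}).$$
Because $e^{|z|^2}U_z(q)=-\frac12e^{-|q|^2+2q\cdot z}$, both are entire functions of $z\in\mathbb C^{1+d}$, bounded by $Ce^{C|z|}$.

Fix a real vector $v$ with $v^0<0$, and let $z=rv$ with $r>0$. Let $\Gamma_z$ run from $o$ in the direction $-e_0$ until its time coordinate is $z^0$, and then straight to $z$. The second segment has length $O(1+r)$ and stays at distance at least $r|v^0|$ from the origin. Hence $h_z=\iota S(\Gamma_z)$ satisfies $\|h_z^{\pm1}-h^{\pm1}\|\le Ce^{-cr^2}$, with $c>0$ depending on $v$. By Lemma 2(a), $\chi(h_zY_zh_z^{-1})=0$. Consequently
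$$|E(rv)|\le Ce^{Cr-cr^2}.$$

The Laplace transform of $r\mapsto E(rv)$ is therefore entire. In a right half-plane it equals the Borel transform of this function of exponential type, which is holomorphic near infinity and vanishes there. By Liouville's theorem it is zero. So $E$ vanishes on the real half-space $z^0<0$, and hence identically.

Differentiating $E$ at $z=0$ shows that $\chi(h\omega_j[U]h^{-1})=0$ whenever $U$ is a polynomial times $e^{-|q|^2}$. Such functions are dense in $C^{2n+1}(K)$. The Hahn–Banach theorem now gives (7).

Put $g=h^{-1}\iota S(x)$, which has scalar part $1$. Since $\mathfrak h$ is a Lie algebra, (6) and (7) imply that, for all $\omega=\omega_j[U]$ and $\tilde\omega=\omega_l[\tilde U]$,
$$(\Lambda-\Lambda')\big(\Pi_N(h\,\omega\,g)\big)=0,\qquad(\Lambda-\Lambda')\big(\Pi_N(h\,[\omega,\tilde\omega]\,g)\big)=0.\tag{8}$$

**Step 3: Turning the bracket into a product.** In Steps 3–5, $h$ and $g$ are arbitrary elements of $\mathcal A(\mathcal W)$, with scalar parts $h_0$ and $g_0$. Fix $\tau\in(0,T)$, a smooth $u:\mathbb R^d\to\mathbb R$, and $\rho\in C_c^\infty(-1,1)$ with $\int(\rho'')^2=1$. For $0<\delta<\min(\tau,T-\tau)/10$, take
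$$U(q)=\tfrac\delta2\,\rho\Big(\frac{2q^0-\tau}\delta\Big)u(q^{\rm s}),\qquad\tilde U(q)=\tfrac\delta2\,\rho'\Big(\frac{2q^0-\tau-T}\delta\Big).$$
Abbreviate $\omega(s,t)=\omega(\bar y_s,\bar y_t)$, and likewise for $\tilde\omega$. Then $\omega(s,t)$ is supported in $|s+t-\tau|<\delta$, and $\tilde\omega(s,t)$ in $|s+t-\tau-T|<\delta$.

Put $\hat h(s)=\Lambda_{0,s}(h)$ and $\hat g(r)=\Lambda_{r,T}(g)$. For smooth $y$, the definition of iterated integrals gives
$$\Lambda(h\,\omega\,\tilde\omega\,g)=\int_{s<t<t'<r}\hat h(s)\,\partial_s\partial_t\omega(s,t)\,\partial_{t'}\partial_r\tilde\omega(t',r)\,\hat g(r)\,ds\,dt\,dt'\,dr.\tag{9}$$
If $\omega$ and $\tilde\omega$ are exchanged, the integrand vanishes, because $s+t<t'+r$. By (R), for every lifted path,
$$\Lambda(h[\omega,\tilde\omega]g)=\Lambda(h\,\omega\,\tilde\omega\,g).$$

**Step 4: Integrating out.** Assume first that $y$ is smooth. Let $a(t)=\Lambda_{0,t}(h\omega)$ and $b(t)=\Lambda_{t,T}(\tilde\omega g)$, so that (9) equals $\int_0^Tb\,da$. Along $\bar y$, consider the one-forms
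$$\Theta=\partial_0U\,dy^j-\partial_jU\,dt,\qquad\tilde\Theta=\partial_0\tilde U\,dy^l.$$
Integrating out one variable in each of $a$ and $b$ gives
$$a(t)=\int_0^t\hat h\,\Theta+\int_0^t\hat h(s)\,d_s\omega(s,t),\qquad b(t)=\int_t^T\hat g\,\tilde\Theta-\int_t^T\hat g(r)\,d_r\tilde\omega(t,r).\tag{10}$$
The first term in each formula is the boundary contribution from the diagonal.

Set $A=\int_0^T\hat h\,\Theta$ and $B=\int_0^T\hat g\,\tilde\Theta$. These forms are supported within $\delta/2$ of $\tau/2$ and of $(\tau+T)/2$, respectively. The supports of $\omega$ and $\tilde\omega$ then give
$$a=A+a_1\ \text{ on }[\tau-\delta,T],\qquad a_1(t)=\int_0^{2\delta}\hat h(s)\,d_s\omega(s,t),$$
$$b=B+b_1\ \text{ on }[0,\tau+\delta],\qquad b_1(t)=-\int_{T-2\delta}^T\hat g(r)\,d_r\tilde\omega(t,r).$$
Moreover $a(0)=0$, $a_1(t)=0$ for $t\ge\tau+\delta$, and $b_1(t)=0$ for $t\le\tau-\delta$. Therefore
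$$\Lambda(h\,\omega\,\tilde\omega\,g)=AB+\int_{\tau-\delta}^{\tau+\delta}b_1\,da_1.\tag{11}$$

**Step 5: Shrinking the windows.** Around each $s_0\in\{0,\tau/2,\tau,(\tau+T)/2,T\}$, introduce the rescaled path $y^{s_0}_\zeta=(\zeta,y_{s_0+\delta\zeta})$. Here $|\zeta|\le2$, with one-sided intervals at $0$ and $T$. Let $\mathrm e$ be the evaluation map of a Sobolev space as in Step 1, on a fixed box containing the rescaled paths. The last term of (11) equals
$$-\langle I_1\otimes I_2\otimes I_3,\ \omega^\delta\otimes\tilde\omega^\delta\rangle,$$
where
$$I_1=\int_0^2\hat h(\delta\zeta)\,d\mathrm e(y^0_\zeta),\qquad I_2=\int_{-1}^1d\mathrm e(y^\tau_\zeta)\otimes\mathrm e(y^\tau_\zeta),\qquad I_3=\int_{-2}^0\hat g(T+\delta\zeta)\,d\mathrm e(y^T_\zeta).$$
The kernel $\omega^\delta$ is $\omega$ written in the rescaled coordinates at $(0,\tau)$, and $\tilde\omega^\delta$ is $\tilde\omega$ written in those at $(\tau,T)$. All of $A,B,I_1,I_2,I_3$ are rough integrals covered by (R). In this form, (11) holds for every lifted path.

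Now let $\delta\to0$. We use three facts.

- The $p$-variation of $y$ over a shrinking window tends to zero. So $y^{s_0}$ converges, as a rough path, to $\zeta\mapsto(\zeta,y_{s_0})$.
- On each window, $\hat h$ and $\hat g$ are linear functionals of solutions to forward or backward equations as in (R), driven by $y^{s_0}$. Their boundary values converge, and so does the feature map $(\zeta,v)\mapsto\mathrm{ev}(s_0+\delta\zeta,v)$.
- In rescaled coordinates, $\Theta,\tilde\Theta,\omega^\delta,\tilde\omega^\delta$ converge with all derivatives. The terms containing $\partial_jU$ carry a factor $\delta$ and disappear.

By (R), we may compute the limit by freezing $y$ at $y_{s_0}$ on each window. The limiting one-forms have only a $dy$ component, so $A,B\to0$. For $|\zeta|\le1$, the frozen versions of $a_1$ and $b_1$ at time $\tau+\delta\zeta$ are
$$h_0P\,\big(\rho'(\zeta+2)-\rho'(\zeta)\big)=-h_0P\rho'(\zeta),\qquad-g_0Q\,\big(\rho''(\zeta)-\rho''(\zeta-2)\big)=-g_0Q\rho''(\zeta),$$
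where
$$P=G(\bar y_\tau-\bar y_0)\,(y_\tau-y_0)^j\,u\big(\tfrac{y_0+y_\tau}2\big),\qquad Q=G(\bar y_T-\bar y_\tau)\,(y_T-y_\tau)^l.$$
Since $\int(\rho'')^2=1$, we conclude that
$$\lim_{\delta\to0}\Lambda(h[\omega,\tilde\omega]g)=h_0g_0\,PQ.\tag{12}$$

**Step 6: Recovering the path.** Return to the elements $h,g$ of Step 2. For finite $N\ge4$,
$$\Pi_N(h[\omega,\tilde\omega]g)=\sum_{i+i'\le N-4}h_i[\omega,\tilde\omega]g_{i'},$$
where subscripts denote tensor levels. By (12), only the term $i=i'=0$ contributes to the limit. Thus for every $4\le N\le\infty$, (8) shows that $PQ$ is the same for $y$ and $y'$, for all $\tau,j,l,u$.

Take $u=1$. Some product $PQ$ is nonzero exactly when $y_\tau\notin\{y_0,y_T\}$. So the open set $O=\{\tau:y_\tau\notin\{y_0,y_T\}\}$ is the same for both paths. Varying $u$ gives
$$y_0+y_\tau=y_0'+y'_\tau\qquad\text{for }\tau\in\overline O.$$

Suppose $O\ne\emptyset$. On any interval disjoint from $O$, each path takes at most two values and is therefore constant. In particular both are constant on $[0,\inf O]$. The last display at $\tau=\inf O$ gives $y_0=y_0'$, and hence $y=y'$ on $\overline O$. Each remaining interval has an endpoint in $\overline O$, so $y=y'$ everywhere.

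**Step 7: Constant paths.** If $O=\emptyset$, both paths are constant, say $y\equiv c$ and $y'\equiv c'$. Suppose $c\ne c'$. Choose a smooth $u$ that vanishes near $c'$ and has $\partial_1u(c)=1$, and a bump function $\rho$ with $\rho(0)=1$. Let $\omega=\omega_1[U]$ with $U(q)=\rho((2q^0-T)/\delta)\,u(q^{\rm s})$.

This kernel vanishes along $y'$. Along $y$ it equals
$$\omega(s,t)=-\rho\big((s+t-T)/\delta\big)\,(t-s)\,e^{-(t-s)^2/4}.$$
For arbitrary $h,g$, the functions $\hat h,\hat g$ are now $C^1$. Integration by parts in (10) gives $a(t)=-h_0\,\omega(0,t)+O(\delta)$ uniformly in $t$. Hence
$$\Lambda(h\omega g)=g_0a(T)-\int_0^Ta\,d\hat g\ \longrightarrow\ h_0g_0\,Te^{-T^2/4},$$
while $\Lambda'(h\omega g)=0$. Treating $\Pi_N$ as in Step 6, we obtain a contradiction with the first identity in (8). ∎

### B.4 Proof of Existence and Uniqueness (Theorem 1)

Every coupling of $\Phi_\#\mu$ and $\Phi_\#\nu$ lifts, by disintegration, to a coupling of $\mu$ and $\nu$. By (C), problem (1) therefore has a minimizer. Moreover, any minimizer $\pi$ is concentrated on a Borel set
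$$\mathcal C=\{(x,y):\Phi(y)\in\partial\psi(\Phi(x))\}$$
with $\psi$ proper, lower semicontinuous and convex. For large integers $R$, the function
$$\psi_R(v)=\sup_{\|w\|\le R}\big\{\langle v,w\rangle-\psi^*(w)\big\}$$
is finite and $R$-Lipschitz. If $w\in\partial\psi(v)$ and $\|w\|\le R$, then $w$ attains this supremum, so $w\in\partial\psi_R(v)$.

Fix $R$ and a test path $\eta$. The function $r\mapsto\psi_R(\Phi(x+r\eta))$ is locally Lipschitz by Step 2 of Lemma 2. Let $Z$ be the Borel set of paths $x$ for which it is not differentiable at $r=0$. Each line parallel to $\eta$ meets $Z$ in a Lebesgue null set. Fubini's theorem gives $\gamma(Z-r\eta)=0$ for almost every $r$, and Lemma 1 gives $\gamma(Z)=0$.

Choose a countable set of test paths that is dense among them in the $C^1$ norm. For $\mu$-almost every $x$, the path $x$ is irregular and the derivative above exists for all large $R$ and all $\eta$ in this set. Take such an $x$, let $(x,y),(x,y')\in\mathcal C$, and choose $R\ge\max(\|\Phi(y)\|,\|\Phi(y')\|)$. The function
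$$r\mapsto\psi_R(\Phi(x+r\eta))-k(x+r\eta,y)$$
has a minimum at $0$, and the same holds for $y'$. Thus $\partial_\eta k(x,y)=\partial_\eta k(x,y')$ on the dense set, and by continuity for all test paths. Theorem 2 gives $y=y'$.

The conditional laws of $\pi$ given $x$ are therefore Dirac masses, so $\pi$ is induced by a Borel map. The average of two minimizers is a minimizer, hence is also induced by a map. This forces the two minimizers to agree. If $\nu$ is admissible, exchanging the marginals gives the inverse of $M$. ∎

### B.5 Proof for the Linear Static Kernel (Theorem 3)

**Part (a).** By the argument of Appendix B.4, it suffices to prove the twist property for polygonal $y,y'$ that start at $0$ and have a corner.

Let $v\in\mathbb R^{1+d}$ be close to $e_0$, so that $w_t=v\cdot\bar y_t$ has slope bounded below by a positive constant, and likewise for $y'$. Here $F_{ij}=[e_i,e_j]$, so $L_n=\mathrm{ad}_v^ne_j$ belongs to $\mathfrak h_o$ for $n\ge1$. If the gradients at an irregular $x$ agree, then by Lemma 2(b) the vector
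$$c_n=n!\,n^{3/2}\big(\langle S(y),L_nS(x)\rangle\big)_{j=1}^d$$
is the same for $y$ and $y'$.

Expanding $L_n=\sum_l\binom nl(-1)^{n-l}v^le_jv^{n-l}$ and using (L), we find
$$n!\,\langle S_{0,t}(y),L_n\rangle=w_t^n\int_0^tP_n\Big(\frac{2w_s}{w_t}-1\Big)dy^j_s=w_t^{n+1}\sum_{t_i<t}J_i^j\,Q_n\Big(\frac{w_{t_i}}{w_t}\Big).$$
Here $t_i$ are the corner times, $J_i$ are the jumps of $dy/dw$, and
$$Q_n(\xi)=\int_\xi^1P_n(2\zeta-1)\,d\zeta=\frac{(P_{n-1}-P_{n+1})(2\xi-1)}{2(2n+1)}.$$
The $J_i$ are nonzero for $v$ close to $e_0$, and $|Q_n|\le1/(2n+1)$.

The function $\hat g(t)=\langle S_{t,T}(y),S(x)\rangle$ is Lipschitz, with $\hat g(T)=1$. Integration by parts gives
$$\langle S(y),L_nS(x)\rangle=\langle S(y),L_n\rangle-\int_0^T\langle S_{0,t}(y),L_n\rangle\,\hat g'(t)\,dt.$$
Since $\int_0^T(w_t/w_T)^{n+1}dt=O(1/n)$, the integral is $O(w_T^{n+1}n^{-2}/n!)$. Define distinct angles $\vartheta_i\in(0,\pi)$ by $\cos\vartheta_i=2w_{t_i}/w_T-1$. The asymptotic formula in (L) yields
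$$c_n=w_T^{n+1}\Big(\sum_iJ_i\sqrt{\tfrac{\sin\vartheta_i}{2\pi}}\,\sin\big((n+\tfrac12)\vartheta_i-\tfrac\pi4\big)+O(n^{-1/2})\Big).$$

A finite sum of sinusoids with distinct frequencies in $(0,\pi)$ has mean square equal to half the sum of its squared amplitudes. It therefore tends to zero only if all amplitudes vanish. Hence $\limsup|c_n|^{1/n}=v\cdot\bar y_T$, and varying $v$ gives $y_T=y'_T$.

Now take $v=e_0$ and subtract the two expansions. The same fact shows that $y$ and $y'$ have the same corner times and jumps. So $y-y'$ is affine and vanishes at both endpoints, and $y=y'$.

**Part (b).** Let $y^a_t=(at/T)e_1$, and put $D=x_T^1-x_0^1$, a nondegenerate Gaussian variable. Since $S(y^a)=\exp(Te_0+ae_1)$,
$$k(x,y^a)=f(D,a):=\Psi(T^2+aD),\qquad\Psi(z)=\sum_{n\ge0}\frac{z^n}{(n!)^2}.$$
For $z>0$ we have $\Psi'(-z)=J_1(2\sqrt z)/\sqrt z$, where $J_1$ is the Bessel function. Thus $\Psi'$ has infinitely many simple negative zeros. It follows that there are $a_1^*\ne a_2^*$ with $\partial_Df(1,a_i^*)=0$ and $\partial_a\partial_Df(1,a_i^*)\ne0$.

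Let $\mathcal J$ be the union of two disjoint compact intervals around these points. Choose $L>\sup_{[0,2]\times\mathcal J}|\partial_D^2f|$, and put $\varphi(D)=L(D-1)^2/2$. The implicit function theorem gives a compact interval $I\subset[0,2]$ around $1$ and continuous maps $a_1,a_2:I\to\mathcal J$, with disjoint ranges, such that $\partial_Df(D,a_i(D))=\varphi'(D)$. Define
$$\psi(a)=\max_{D'\in I}\{f(D',a)-\varphi(D')\}.$$
The expression in braces is concave in $D'$, so for $a=a_i(D)$ it is maximal at $D'=D$. Consequently, for $D\in I$, both $a_1(D)$ and $a_2(D)$ maximize $f(D,\cdot)-\psi$ on $\mathcal J$, with value $\varphi(D)$. For $D\notin I$, let $a_1(D)=a_2(D)$ be the smallest maximizer.

Let $\pi$ be the law of $(x,y^{a_i(D)})$, where $x\sim\gamma$ and $i\in\{1,2\}$ is an independent fair coin. Let $\nu$ be its second marginal. Every $\pi'\in\Pi(\gamma,\nu)$ satisfies
$$\int k\,d\pi'\le\int\max_{\mathcal J}\big(f(D,\cdot)-\psi\big)\,d\gamma+\int\psi\,d\nu,$$
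with equality for $\pi$. So $\pi$ is optimal. It is not induced by a map, because $\gamma(D\in I)>0$. For a second optimal plan, replace the coin by the sign of a nondegenerate linear functional of $x$ that is independent of $D$. ∎

### B.6 Proof of Convergence (Theorem 4)

**Step 1: Asymptotic optimality.** Let $V=\max_\pi\int k\,d\pi$. A pair sampled from any batch plan with uniform marginals has marginal laws $\mu$ and $\nu$. By Cauchy–Schwarz, changing the feature maps by at most $\delta\le1$ in $L^2$ therefore changes the expected inner product by at most $C\delta$, uniformly over all rules for choosing the plan.

Approximate $\Phi$ within $\delta$, under each marginal, by a map taking at most $m$ values. On a given batch, solve the OT problem between the quantized features and spread the mass uniformly within each pair of cells. The relative entropy of this plan with respect to the uniform plan is the mutual information of two $m$-valued labels, so it is at most $\log m$. By the law of large numbers, its expected quantized inner product converges to the quantized population optimum, which is at least $V-C\delta$.

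The entropic plan does at least as well as this competitor in the regularized objective. Since $\varepsilon_n\log m\to0$ and $\Phi_n\to\Phi$, we get $\liminf\mathbb E\,k(X_n,Y_n)\ge V-C'\delta$. As $\delta$ is arbitrary, $\mathbb E\,k(X_n,Y_n)\to V$.

**Step 2: Identification of the limit.** On each copy of $\Omega$, choose a finer Polish topology with the same Borel sets, in which $\Phi$ and $M$ are continuous [28, Theorem 13.11]. The set $\Pi(\mu,\nu)$ is weakly compact for the product topology. By (2) and uniform integrability, $\pi\mapsto\int k\,d\pi$ is continuous on it. Every limit point of the laws of $(X_n,Y_n)$ is thus optimal, and by uniqueness it equals $(\mathrm{id},M)_\#\mu$. Testing against $\min(1,\|y-M(x)\|_\infty)$ gives convergence in probability.

Both $Y_n$ and $M(X_n)$ have law $\nu$. Under the moment assumption, the variables $\|Y_n-M(X_n)\|_{L^2}^2$ are therefore uniformly integrable, and their means tend to zero. Conditional Jensen's inequality completes the proof. ∎
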